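# Search Versus Search without the Winner Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Seven pairs of electoral control types collapse for every election system: the two members of each pair have the same yes-instances [HHM20]. Carleton et al. [CCH+25] proved that a solution to either member can be converted in polynomial time into a solution to the other, given an oracle for the winner problem. We show that this oracle cannot be removed. For instant-runoff voting with parallel-universe tie-breaking, exactly three of the seven pairs are polynomially search-equivalent without it, assuming NP ≠ RP.

We also determine, unconditionally, the worst-case cost over all election systems of each of the fourteen conversions, for deterministic polynomial-time algorithms on $m$ candidates. Two conversions are trivial. Each of the other twelve needs $m-3$ winner queries, and $m$ suffice. If the winner oracle is replaced by a solver for the other member of the pair, five of the twelve take $\Theta(\log m)$ calls. The remaining seven take $\Theta(m)$ calls, and $\Theta(m/\log m)$ rounds if calls may be made in parallel. One decidable, anonymous, neutral system, in which winner sets may be empty, meets all these lower bounds for infinitely many $m$.

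## 1 Introduction

An attacker who controls the structure of an election has exponentially many actions to choose from, and needs to find one that works. The computational study of such control attacks began with Bartholdi, Tovey, and Trick [BTT92].

Some attacks that look different succeed on exactly the same inputs. Hemaspaandra, Hemaspaandra, and Menton [HHM20] found seven pairs of control types that collapse in this sense for every election system. No other pair of standard types does so [CCH+24]. Carleton et al. [CCH+25] then proved that within each of the seven pairs, a successful action of one type can be efficiently turned into a successful action of the other. Their algorithms use an oracle for the winner problem. This paper asks whether they must.

Why might one hope to do without the oracle? An attacker who holds a solution already knows that the focus candidate is stopped in one of two elections, and has only to identify a suitable one. Also, for the collapses that follow from choice-theoretic axioms, Carleton et al. give conversions that use no oracle, however hard the winner problem is.

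We show that this hope fails for a familiar system: instant-runoff voting (IRV), with the usual neutral convention that a candidate wins if some way of breaking ties elects it. Of the fourteen conversions, nine need no oracle for IRV. Three can avoid it if and only if P = NP, and the last two can avoid it only if NP = RP (Theorem 4.1). Yet all the search problems involved are SAT-equivalent. So collapsing types can have the same search complexity even though their solutions cannot be efficiently exchanged.

We then measure how much help conversion needs in general (Theorems 4.7 and 4.8). The number of winner queries that the algorithms of Carleton et al. require is optimal up to an additive three. We also let the attacker give up the winner oracle and instead request solutions to any instances whatsoever. The fourteen conversions then fall into three groups, taking $1$, $\Theta(\log m)$, and $\Theta(m)$ requests. In particular, none of the seven pairs is in general equivalent even under reductions that may change the instance. These bounds concern deterministic algorithms and use no complexity assumption.

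## 2 Preliminaries

### 2.1 Elections and Election Systems

An election $(C,V)$ has a finite candidate set $C$ and a multiset $V$ of linear orders over $C$, listed one by one. We write $m=|C|$. An election system $\mathcal E$ assigns each election a set of winners, which as in [CCH+25] may be empty. It is *neutral* if it commutes with renaming candidates. Since $V$ is a multiset, all our systems are anonymous. The winner problem $W_{\mathcal E}$ asks whether a given candidate wins a given election. When $V$ is understood, the winners of $D\subseteq C$ are those of the election with the votes restricted to $D$.

The *score* of $c$ in $D$ is the number of votes that rank $c$ first among $D$. If $|D|\ge2$, a *step* deletes one candidate of minimum score. A candidate is an *IRV winner* of $D$ if some sequence of steps leaves only that candidate. This is called parallel-universe tie-breaking. One winner can be found in polynomial time, but the winner problem is NP-complete [CRX09].

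### 2.2 Control Types and Collapses

All our control types are destructive, so we omit the prefix DC. An instance is $(C,V,p)$ with $p\in C$. An action is a partition $(C_1,C_2)$ of $C$, whose parts may be empty. A type makes three choices.

- **Style.** Under PC, the survivors of a first-round election on $C_1$ meet all of $C_2$ in the final. Under RPC, they meet the survivors of a first-round election on $C_2$.
- **Tie rule.** Under TP, all winners of a first-round election survive. Under TE, only a unique winner does.
- **Goal.** Under NUW, the partition is a *solution* if $p$ is not a winner of the final. Under UW, it is a solution if $p$ is not the unique winner of the final.

The seven universally collapsing pairs are {PC-TP-NUW, RPC-TP-NUW} and the six pairs among the four TE types. We consider only these six types. Call a set $D\ni p$ *bad* for the two TP types if $p$ is not a winner of $D$. Call it bad for the TE types if $p$ is not the unique winner of $D$.

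**Proposition 2.1** ([HHM20]). *An instance has a solution if and only if it has a bad set. If $D$ is bad, then $(D,C-D)$ is a solution.*

Indeed, the election in which a solution stops $p$ is held on a bad set, and a bad first-round set eliminates $p$.

### 2.3 Search Problems and Their Interreductions

Ordering a collapsing pair gives a *direction*, from a *source* type to a *target* type. A *converter* is a deterministic polynomial-time algorithm that maps an instance and a source solution to a target solution of the same instance. A pair is *polynomially search-equivalent* [CCH+25] if both of its directions have converters that use no oracle.

Two of the fourteen directions are *trivial*: those from TE-NUW to TE-UW within one style. There the identity is a converter. In every other direction, either the styles differ, or the source is TE-UW and the target is TE-NUW.

A *solver* for a type is a function that maps each instance to a solution, or to $\bot$ if there is none. A *solver reduction* is a deterministic polynomial-time algorithm that computes a target solver whenever it is given a source solver as its oracle. It may call the solver on any instances, but it has no winner oracle. A *round* is a batch of calls that are all chosen before any of them is answered. Reductions in the style of Megiddo and Papadimitriou [MP91] make one call.

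A search problem is *SAT-equivalent* if every solver for it is NP-hard and some solver is in $\mathrm{FP}^{\mathrm{NP}}$.

## 3 Related Work

The closest work is that of Carleton et al. [CCH+25]. Their Theorems 4.1 and 4.3 state that, for every system $\mathcal E$, all fourteen directions have converters with oracle $W_{\mathcal E}$. A footnote there explains why two obvious oracle-free attempts fail in one direction, but proves no lower bound. Decision-level collapses are studied in [HHM20, CCH+24, CCF+26]. Fitzsimmons et al. [FHHN19] study the decision complexity of control when the winner problem is hard.

Hemaspaandra, Hemaspaandra, and Menton [HHM20] reduce search to decision for destructive partition of candidates. Our linear upper bound on solver calls is that reduction. Our lower bound on solver calls adapts the counting adversary that Karp, Upfal, and Wigderson [KUW88] used for parallel search in independence systems. The added difficulty is that our oracle must return actual solutions without giving away a bad set.

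Encoding choices by the order of IRV eliminations goes back to Bartholdi and Orlin [BO91]; see also [CRX09]. Solving SAT by repeatedly selecting one of two restrictions is Selman's argument on P-selective sets [Sel79].

## 4 Results

We first settle the fourteen directions for IRV, and then give the general bounds. Table 1 collects the results.

### 4.1 Search Inequivalences for Instant-Runoff Voting

**Theorem 4.1.** *For IRV the following hold.*

1. *The nine directions with source RPC-TE-UW, RPC-TE-NUW, or PC-TE-NUW have oracle-free converters.*
2. *Each of the three directions with source PC-TE-UW has an oracle-free converter if and only if* P = NP.
3. *If either of the two TP directions has an oracle-free converter, then* NP = RP.

*Thus, if* NP ≠ RP*, exactly three of the seven pairs are polynomially search-equivalent.*

Call a set $T\ni p$ with $|T|\ge2$ a *trap* if $p$ has minimum score in $T$. Call it a *strict trap* if $p$ alone has minimum score. Clearly $p$ does not win a strict trap.

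**Lemma 4.2.** *Let $p\in D$.*

1. *Candidate $p$ fails to be the unique winner of $D$ if and only if some sequence of zero or more steps leads from $D$ to a trap.*
2. *If $p$ is not a winner of $D$, a strict trap inside $D$ can be found in polynomial time.*

**Proof.** Another candidate wins exactly if some sequence of steps deletes $p$. For part 2, take steps that spare $p$ for as long as possible. This cannot end at $\{p\}$, so it ends at a strict trap. ∎

We now build three elections whose traps encode assignments.

**Construction 4.3.** Let $\varphi$ be a CNF formula on variables $x_1,\dots,x_n$, where $n\ge5$. Let $L$ be the set of its $2n$ possible literals. Let $Q$ be the set of all sequences of one, two, or three literals on distinct variables. We assume that the clauses of $\varphi$ are given as distinct members of $Q$. Put
$$t=|Q|,\qquad M=4t,\qquad H=2M+t/n.$$
Note that $2M+1\le H\le 2.05M$.

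The candidates are the literals and some of the *special* candidates $p,b,j,z$. Let $\sigma$ list the special candidates in use, in the order $p>b>j>z$. For a literal $\ell$ of variable $x_i$, let $\rho(\ell)$ be the list
$$\ell>\bar\ell>x_{i+1}>\bar x_{i+1}>\dots>x_{i-1}>\bar x_{i-1},$$
with indices modulo $n$. In a concatenation of lists, each candidate is ranked at its first occurrence. There are three kinds of weighted votes.

- **(A)** Each $(\ell_1,\dots,\ell_k)\in Q$ gives a vote of weight 1. The vote is $\ell_1>\dots>\ell_k>\sigma>\rho(\ell_1)$ if the sequence is a clause. Otherwise it is $\ell_1>\dots>\ell_k>\rho(\ell_1)>\sigma$.
- **(B)** Each literal $\ell$ gives the vote $\ell>\bar\ell>\sigma>\rho(\ell)$, of weight $M$.
- **(C)** A *block* $[\eta;w]$, with *head* $\eta$, consists of the $2n$ votes $\eta>\rho(\ell)>\sigma$ for $\ell\in L$, each of weight $w/(2n)$.

The three elections are as follows.

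| Election | Special candidates | Blocks | $J$ |
|---|---|---|---|
| $E_0$ | $p$ | $[p;H]$ | unused |
| $E_1$ | $p,j,z$ | $[p;H-1]$, $[z>p;H]$, $[j>p;J]$ | $H+(2H-1)/n$ |
| $E_2$ | $p,b,j$ | $[p>b;H-1]$, $[b>j>p;2J/3]$, $[j>p>b;J/3]$ | $H+(H-1)/n$ |

In $E_0$ only, we change the weights of the B-votes of $x_1$ and $\bar x_1$ to $M+1$ and $M-1$, respectively. Multiplying all weights by $6n^3$ makes them polynomially bounded integers. So each election can be written out, unweighted, in polynomial time. We compute with the unscaled weights.

A set $\Lambda$ of literals is *covering* if it contains a literal of every variable. It is an *assignment* if it contains exactly one literal of each. A literal of $\Lambda$ is *paired* if its complement is also in $\Lambda$. The *base score* of a literal is the weight it receives from A- and B-votes.

**Lemma 4.4.** *In any of the three elections, let $D$ be a candidate set such that $\Lambda=D\cap L$ is covering.*

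1. *Paired literals have base score less than $2M$. Unpaired literals have base score at least $2M$.*
2. *If $\Lambda$ meets every clause, complementary literals in $\Lambda$ have equal scores, except that in $E_0$ the literal $x_1$ leads $\bar x_1$ by 2.*
3. *If $\Lambda$ is an assignment, all base scores are at most $H$. They all equal $H$ if $\Lambda$ satisfies $\varphi$.*
4. *If $D=\Lambda$ is an assignment, every member of $D$ is a winner of $D$.*

**Proof.** A paired literal has base score at most $M+1+t<2M$. An unpaired literal receives both B-votes of its variable. This proves part 1.

In part 2, the A-vote of $(\ell_1,\dots,\ell_k)$ goes to the first of $\ell_1,\dots,\ell_k,\bar\ell_1$ that lies in $\Lambda$. Exchanging two complementary members of $\Lambda$ permutes $Q$ and preserves this rule. So the two receive equally many A-votes. They also receive equal weight from each block, and from the B-votes apart from the stated exception.

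For parts 3 and 4, restrict the votes to the assignment $\Lambda$, and identify each of its literals with its variable. Fix a sequence of distinct variables. As their signs vary, each subsequence occurs exactly once as the subsequence of literals lying in $\Lambda$. The corresponding A-vote lists that subsequence and then continues in cyclic order from the sequence's first variable. So the multiset of restricted A-votes is invariant under the cyclic shift of the variables. The same holds for the B-votes and for each block.

IRV is neutral and always has a winner, so part 4 follows. The symmetry also gives each literal base score $t/n+2M=H$ in $\Lambda$. Special candidates can take from this only the A-votes of falsified clauses, which proves part 3. ∎

**Lemma 4.5.** *In each of the three elections, the literals of a trap form an assignment. Moreover:*

1. *The traps of $E_0$ are exactly the sets $\Lambda\cup\{p\}$ with $\Lambda$ a satisfying assignment. None is strict.*
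2. *Every trap of $E_1$ contains $j$ and $z$. Every trap of $E_2$ contains $j$ and omits $b$.*
3. *The strict traps of $E_1$ and $E_2$ are exactly the sets $\Lambda\cup\{p,j,z\}$ and $\Lambda\cup\{p,j\}$, respectively, with $\Lambda$ a satisfying assignment.*

**Proof.** Let $T$ be a trap. Candidate $p$ occurs in $\sigma$ and in every head. So a literal of $T$ receives no block votes and no B-votes of other variables, and scores at most $2M+t$. Candidate $p$ receives at least $H-1\ge2M$ from the first block.

If $T$ has no literal, then $p$ receives at least $2nM\ge10M$, while the others together receive less than $5M$. If $T$ has a literal but misses a variable, then $p$ scores at least $4M>2M+t$. If $T\cap L$ is covering and has a paired literal, that literal scores less than $2M$. Each case contradicts the minimality of $p$'s score. So $T\cap L$ is an assignment.

By Lemma 4.4(3), $p$ scores at most $H$, and less than $H$ if $T$ is strict. Its score is the weight of the first block, plus the number of falsified clauses, plus the weights of any other blocks it receives. So no clause is falsified if $T$ is strict or the election is $E_0$. In $E_0$ the trap cannot be strict.

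Every other block has weight greater than 1, so $p$ receives none of them. This forces $j,z\in T$ in $E_1$, and $j\in T$ in $E_2$. If $b$ were in $T$, it would score $2J/3\le0.8H<H-1$, which is impossible.

Conversely, let $\Lambda$ be satisfying. In the listed sets each literal scores $H$, candidate $z$ scores $H$, and $j$ scores $J$. Candidate $p$ scores $H$ in $E_0$ and $H-1$ in the other two elections. ∎

The next lemma lets a first-round election find an assignment that the attacker does not know.

**Lemma 4.6.** *In $E_1$ and in $E_2$, the winners of $L\cup\{j\}$ are $j$ and the literals that belong to some satisfying assignment.*

**Proof.** Put $\delta=J-H$, so $0<\delta\le2H/5<M$. The blocks whose heads contain $j$ give $j$ weight $J$. The other blocks have total weight $n\delta$. While the remaining literals are covering, those blocks give $\delta/2$ to each paired literal and $\delta$ to each unpaired one.

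By Lemma 4.4(1), paired literals then score less than $2M+\delta$, and all other candidates score at least that much. So every sequence of steps first reaches a set $\Lambda\cup\{j\}$ with $\Lambda$ an assignment. Every satisfying $\Lambda$ can be reached. Indeed, while the remaining literals properly contain $\Lambda$, a lowest literal ties with its complement by Lemma 4.4(2), and we delete whichever of the two is outside $\Lambda$.

In $\Lambda\cup\{j\}$, each literal scores at most $J$, with equality if $\Lambda$ is satisfying. Candidate $j$ scores $J$ plus the number of falsified clauses. So a literal can always be deleted next, and $j$ can be deleted exactly if $\Lambda$ is satisfying. If $j$ is deleted, every literal of $\Lambda$ can win, by Lemma 4.4(4).

If a literal is deleted instead, $j$ wins. To see this, suppose $r\ge1$ literals of $\Lambda$ are gone. Then $j$ scores at least $J+2Mr$, and each remaining literal scores at most $2M+t+(r+1)\delta$. The difference is at least $r(2M-\delta)-t>0$. ∎

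**Proof of Theorem 4.1.**

*Part 1.* By Proposition 2.1, it suffices to find a bad set from a source solution $(C_1,C_2)$.

For an RPC source, test all sets $\{p,c\}$ and return a bad one if there is one. Otherwise $p$ would uniquely win any final it reached, since that final has at most two candidates. So the part containing $p$ is bad.

For the source PC-TE-NUW, compute one winner $w$ of $C_1$ if $C_1\ne\emptyset$. The final is $C_2$ or $C_2\cup\{w\}$. For each of these sets that contains $p$, compute one winner, and return the set if that winner is not $p$. If nothing is returned, $p$ would be a winner of any final it reached. So $p\in C_1$, and $C_1$ is bad.

*Part 2.* If P = NP, the winner problem is in P, and the converters of [CCH+25] need no oracle.

For the converse, start from $E_0$. For each literal $\ell$ of $x_2,\dots,x_n$, add a *twin* $\ell'$ directly after $\ell$ in every vote. For $D\ni p$, let $\pi(D)$ be the set obtained by replacing twins by their originals. A twin whose original is in $D$ has score zero, and every other member of $D$ has positive score. So those twins are deleted first, leaving a renamed copy of $\pi(D)$. Thus $p$ wins, or uniquely wins, $D$ exactly if it does so in $\pi(D)$.

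Let $C_1=(L-\{\bar x_1\})\cup\{p\}$, and let $C_2$ consist of $\bar x_1$ and the twins. Paired literals score less than unpaired literals and less than $p$. So, as in Lemma 4.6, every satisfying assignment containing $x_1$ can be reached from $C_1$ with $p$ still present. By Lemmas 4.2 and 4.5, $C_1$ is bad exactly if $\varphi\wedge x_1$ is satisfiable. In the same way, $C_2\cup\{p\}$ is bad exactly if $\varphi\wedge\bar x_1$ is satisfiable. Hence $(C_1,C_2)$ is a PC-TE-UW solution whenever $\varphi$ is satisfiable.

Consider any solution for one of the other three TE types. By Lemmas 4.2 and 4.5(1), $p$ is a winner of every set containing it, and is the unique winner of every such set of size at most two. So the solution eliminates $p$ in the first round. Its part $D$ containing $p$ is therefore bad, and a trap can be reached from $\pi(D)$.

If $x_1\notin D$, that trap contains $\bar x_1$. If $x_1\in D$, the trap contains $x_1$. For otherwise $x_1$ would have been deleted from a set that includes a satisfying assignment containing $\bar x_1$, contrary to Lemma 4.4(2).

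So a converter gives a value of $x_1$ that preserves satisfiability. Add the corresponding unit clause, and repeat with each variable in the role of $x_1$. If $\varphi$ is satisfiable, this produces a satisfying assignment, which we can check. Thus P = NP.

*Part 3.* Valiant and Vazirani [VV86] proved that NP = RP if some polynomial-time algorithm finds the satisfying assignment of every CNF formula that has exactly one. The standard transformation to clauses of width at most three, with a new variable for each gate, preserves the number of solutions. So does padding with new variables fixed by unit clauses. We may therefore assume that $\varphi$ is as in Construction 4.3 and has a unique satisfying assignment $\Lambda$. By Lemmas 4.2(2) and 4.5(3), we can find $\Lambda$ from any set containing $p$ that $p$ does not win.

*From PC to RPC.* Use $E_1$. By Lemma 4.6, the PC partition $(L\cup\{j\},\{p,z\})$ has final $\Lambda\cup\{p,j,z\}$. This is a strict trap, so the partition is a solution. Convert it to an RPC solution $(D_1,D_2)$, named so that $p\in D_1$. We claim that $p$ does not win $D_1$.

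Suppose it does. Then $p$ loses the final, so the final contains a trap, and hence contains $j$ and $z$. Whenever both are present, $z$ scores exactly $H$ and $j$ scores at least $J>H$. So $z$ never wins a set containing $j$. Thus $j$ and $z$ lie in different parts, and one of them is a winner of $D_1$. By Lemma 4.2(1), $D_1$ contains a trap. But then $D_1$ contains both $j$ and $z$, a contradiction.

*From RPC to PC.* Use $E_2$. We need two facts.

(i) Candidate $p$ uniquely wins every set containing $p$ and $b$. To reach a trap, one would have to delete $b$ while $p$ and $j$ are present. But in that situation $b$ scores $2J/3$ and $j$ scores $J/3$.

(ii) Candidate $b$ uniquely wins every set containing $b$ but not $p$. In such a set, $b$ scores at least $H-1+2J/3>3M$. Each literal scores at most $2M+t$, because $b$ occurs in $\sigma$ and in every head. If present, $j$ scores $J/3$. So $b$ is never deleted.

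By (i) and Lemma 4.6, the RPC partition $(L\cup\{j\},\{p,b\})$ has final $\Lambda\cup\{p,j\}$, and so is a solution. Convert it to a PC solution $(D_1,D_2)$.

Suppose $p$ is not eliminated in the first round. Then it loses the final, which by (i) omits $b$. So $b$ lies in $D_1$ and does not win there. By (ii), $p\in D_1$, and by (i) the final is $D_2\cup\{p\}$. In every case, then, $p$ belongs to and fails to win one of $D_1$ and $D_2\cup\{p\}$. Running the procedure of Lemma 4.2(2) on both finds $\Lambda$. ∎

We add two remarks. First, all six IRV search problems are SAT-equivalent. A bad set exists exactly if a trap does (a strict trap, for TP). Traps are recognizable in polynomial time and yield solutions, and Lemma 4.5 gives NP-hardness.

Second, there is a specific obstacle to concluding P = NP in part 3. The first-round winners can be computed with parallel NP queries. If $\mathrm{FP}^{\mathrm{NP}}_{\parallel}=\mathrm{FP}^{\mathrm{NP}[\log]}$, we can therefore list polynomially many sets that include the true final. Running Lemma 4.2(2) on these sets and on the part containing $p$ finds a strict trap, so both TP directions have oracle-free converters. The stronger conclusion would thus show that this equality of function classes implies P = NP, a question studied by Jenner and Torán [JT95].

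### 4.2 Tight Bounds for General Election Systems

**Theorem 4.7.** *For every election system the following hold.*

1. *Every direction has a converter that makes at most $m$ winner queries.*
2. *Every direction has a solver reduction with at most $m$ calls, and one with $O(m/\log m)$ rounds.*
3. *Every direction with an RPC-TE source has a solver reduction with $O(\log m)$ calls, and one with a single round.*

**Proof.** In each case it suffices to find a bad set, if there is one.

Part 1 is the method of [CCH+25]. Ask whether each first-round participant wins its election. The answers determine the set in which $p$ is stopped.

For part 2, a call on $D\ni p$ tells us whether $D$ contains a bad set. Call the solver on $D=C$, and stop if it returns $\bot$. Otherwise split $C-\{p\}$ into groups of size at most $k$. For each group in turn, call the solver in parallel on $D-B$ for every nonempty subset $B$ of the group. Remove from $D$ an inclusion-maximal $B$, possibly empty, such that $D-B$ still contains a bad set. At the end, $D$ is minimal among the sets containing a bad set, so it is bad. Take $k=1$ or $k=\lceil\log_2(m+1)\rceil$.

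For part 3, observe that if no set of size at most two is bad, then the part containing $p$ in any RPC-TE solution is bad. So one round of calls, on $C$, on $\{p\}$, and on all $\{p,c\}$, suffices.

To use few calls, first test $C$ and $\{p\}$. Unless this settles the instance, maintain a set $D$ together with a solution for it, starting from $D=C$. If $|D|=2$, then $D$ is bad. Otherwise split $D-\{p\}$ in half, and call the solver on each half together with $p$. If either call returns a solution, continue with that set. If neither does, the observation applies to the solution for $D$. ∎

**Theorem 4.8.** *There is an anonymous, neutral election system with a decidable winner problem such that the following hold in each nontrivial direction. For each algorithm, the bound holds in the worst case for infinitely many $m$.*

1. *Every converter with a winner oracle makes at least $m-3$ queries.*
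2. *If the source is an RPC-TE type, every solver reduction makes $\Omega(\log m)$ calls.*
3. *For every other source, every solver reduction makes $\Omega(m)$ calls and uses $\Omega(m/\log m)$ rounds.*

**Proof.** We diagonalize, using each stage to defeat one algorithm.

*Coding.* An election with at least two candidates is *$m$-coded* if its candidates can be given distinct labels in $\{1,\dots,m\}$ such that label $i$ beats label $k>i$ by a majority margin of exactly $2(m^3+im+k)$. The margins determine $m$ and the labels. Restricting to two or more candidates preserves both. McGarvey's construction [McG53] gives an $m$-coded election that uses all $m$ labels and has $O(m^5)$ votes. Every $m$-coded election has more than $m$ votes.

Each stage picks a size $m$ and a function $f$ that gives the winners of the $m$-coded elections in terms of their label sets. In a one-candidate election the candidate wins, and we write $f(\{c\})=\{c\}$. All remaining elections have no winner. The system is anonymous and neutral.

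Enumerate all combinations of a nontrivial direction and a polynomially clocked machine, regarded either as a converter or as a solver reduction. Let each combination occur infinitely often. At each stage, choose $m$ larger than a suitable absolute constant, all earlier stage sizes, and the lengths of all earlier queries. Later stages then do not affect earlier answers. Every stage will be effective, so the winner problem is decidable.

Run the machine on the full $m$-coded election, with label 1 as $p$. Let $U$ be the set of the other $n=m-1$ labels. Queries about elections that are not $m$-coded can be answered independently of this stage. One-candidate elections and those coded for an earlier stage are handled by exhaustive search. Any other such election $(C',V')$ has no winner, so $(C',\emptyset)$ is a solution for every focus candidate.

We will declare some nonempty sets $X\subseteq U$ *fatal*. If $X$ is not fatal, $p$ is the unique winner of $X\cup\{p\}$. If $X$ is fatal, nobody wins $X\cup\{p\}$ when the source is NUW, and everybody wins when it is UW. So the bad sets are exactly the fatal sets with $p$ added.

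If the machine outputs a partition, let $X^*\cup\{p\}$ be its part containing $p$, where $X^*\subseteq U$. If it outputs anything else, or if we interrupt it, put $X^*=U$. The instance will always have a solution, so an output that is not a partition is wrong.

**Claim 4.9.** *The output is not a target solution, provided that $X^*$ is not fatal and the relevant condition below holds.*

- *PC source: every subset of $U$ has at most one winner, and no singleton is fatal.*
- *RPC source: $U-X^*$ is not fatal, and $f(Y)\cup(U-Y)$ is not fatal for any $Y\subseteq U$ with $f(Y)\ne\emptyset$.*

*Proof of Claim 4.9.* Since $X^*$ is not fatal, $p$ reaches the final. If source and target have the same style, the source is UW and the target is NUW. Then $p$ is a winner of every set containing it, so the output fails.

If the source is PC and the target is RPC, $p$ meets at most one rival in the final and wins uniquely.

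Suppose the source is RPC and the target is PC. If $p$ is in the first part, its rivals in the final form $U-X^*$. Otherwise they form $X^*$ or $f(U-X^*)\cup X^*$. None of these sets is fatal, so $p$ wins uniquely. ∎

*Stages for converters.* Fix $z\in U$ and put $Y=U-\{z\}$. For each $a\in Y$, consider the following choice of $f$. The unique winner of $Y$ is $a$. Other subsets of $U$ of size at least two have no winner. The only fatal set is $\{a,z\}$ for a PC source, and $\{a\}$ for an RPC source.

For every $a$, the partition $(Y,\{p,z\})$ is a source solution. Give it to the machine. Each winner query has the same answer for all but at most one of the $m-2$ values of $a$, and we give that answer. We interrupt the machine if it asks an $(m-3)$rd query.

At most $m-4$ queries have been answered, so at least two values of $a$ remain consistent. At most one of $X^*$ and $U-X^*$ has size at most two. We can therefore choose a consistent $a$ for which neither is fatal. By Claim 4.9, the machine either makes $m-3$ queries or fails. This proves part 1.

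*Stages for solver reductions.* We keep a shrinking family $\mathcal F$ of subsets of $U$, none containing another. Let $N$ be its initial size.

For an RPC-TE source, start with the $N=n$ singletons. For any other source, start with $N=\lfloor e^{n/64}\rfloor$ sets such that $|A-B|\ge n/8$ for all distinct members $A,B$. Such a family exists. For uniformly random sets, Hoeffding's inequality bounds the failure probability of each ordered pair by $e^{-n/32}$, and $N(N-1)e^{-n/32}<1$. Every member of this second family has more than three elements.

Let $\nu(X)$ be the number of current members of $\mathcal F$ contained in $X$. We use the following property.

$(*)$ If $\nu(X)\ge1536$, there is a three-element set $R\subseteq X$ with $\nu(X-R)\ge\nu(X)/512$.

For singletons, any $R$ works. For the second family, if $\nu(X)\ge2$, then each member inside $X$ omits at least $n/8$ elements of $X$. By averaging, some $c\in X$ has $\nu(X-\{c\})\ge\nu(X)/8$. Applying this three times proves $(*)$.

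We maintain a number $T$ and a collection of *protected* sets, each satisfying $\nu\ge T$. Initially $T=N$ and only $U$ is protected. When the machine submits a round of $q\ge1$ calls, put $\theta=T/(q+1)$. If $\theta<1536$, interrupt it. Otherwise answer as follows, always giving a repeated call its earlier answer.

Consider first a call on an $m$-coded election with label set $D$ and focus $c\ne p$. Answer $(\{c,d\},D-\{c,d\})$ for any other $d\in D$.

Each remaining $m$-coded call has focus $p$ and label set $X\cup\{p\}$ for some $X\subseteq U$. While one of these sets has $0<\nu(X)<\theta$, delete from $\mathcal F$ all members inside it. This deletes at most $q\theta$ members in all. So every protected set still has $\nu\ge T-q\theta=\theta$.

Now answer $\bot$ to the calls with $\nu(X)=0$. Each other call has $\nu(X)\ge\theta$. For it, choose $R$ by $(*)$, protect $X-R$, and answer
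$$\begin{cases}(R,\ (X-R)\cup\{p\})&\text{for a PC source,}\\ (X-R,\ R\cup\{p\})&\text{for an RPC source.}\end{cases}$$
Finally set $T=\theta/512$. The invariant holds, and $T\ge3$.

When the machine halts or is interrupted, delete $X^*$ and $U-X^*$ from $\mathcal F$ if they are members. Every protected set, including $U$, still contains a member. We now define $f$.

*PC source.* A set is fatal if it contains a member of $\mathcal F$ and differs from $X^*$. Each three-element $R\subseteq U$ has a unique winner $w$, chosen so that $R\cap X^*\ne\{w\}$. Other subsets of $U$ of size at least two have no winner.

Under a displayed answer, the rivals of $p$ in the final form $(X-R)\cup\{w\}$. This set contains a member of $\mathcal F$. It differs from $X^*$ because it meets $R$ in $\{w\}$. So it is fatal, and the answer is a solution. The conditions of Claim 4.9 hold by definition.

*RPC source.* The fatal sets are the members of $\mathcal F$. If $Y\subsetneq U$ has at least three elements and contains a member, let $f(Y)$ be one such member. Other subsets of $U$ of size at least two have no winner.

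Under a displayed answer, $R$ is not fatal, so $p$ alone survives from $R\cup\{p\}$. The set $X-R$ is a proper subset of $U$. It has at least three elements, since it had $\nu\ge3$ when it was protected. So its winners form a member of $\mathcal F$. They survive, because under TE the members are singletons. Thus the answer is a solution. For Claim 4.9, if $f(Y)\ne\emptyset$, then $f(Y)\cup(U-Y)$ is $U$ or a proper superset of a member. In either case it is not fatal.

For both kinds of source, the answers $\bot$ are correct, since a set with $\nu=0$ contains no fatal set. The answers for a focus $c\ne p$ are correct too. A two-candidate election has no winner, elects only $p$, or is tied, and a tie occurs only when the source is a TE type. So $c$ does not survive it.

Our answers therefore extend to a source solver. With that solver, the machine fails unless it was interrupted. If it was interrupted on submitting the last of rounds of sizes $q_1,\dots,q_r$, then $\prod_i512(q_i+1)>N/3$. Since $512\le(q_i+1)^9$, this gives
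$$\sum_{i=1}^r\log_2(q_i+1)>\frac1{10}\log_2\frac N3 .$$

The right side is $\Omega(\log m)$ for an RPC-TE source and $\Omega(m)$ otherwise. The left side is at most the number of calls. It is also $O(r\log m)$, since the machine runs in polynomial time on an input of size polynomial in $m$. Parts 2 and 3 follow. ∎

| Directions (number) | Oracle-free converter for IRV | Winner queries | Solver calls | Solver rounds |
|---|---|---|---|---|
| Trivial (2) | yes | $0$ | $1$ | $1$ |
| Others from RPC-TE (5) | yes | $m-3$ to $m$ | $\Theta(\log m)$ | $1$ |
| Others from PC-TE-NUW (2) | yes | $m-3$ to $m$ | $\Theta(m)$ | $\Theta(m/\log m)$ |
| From PC-TE-UW (3) | iff P = NP | $m-3$ to $m$ | $\Theta(m)$ | $\Theta(m/\log m)$ |
| TP (2) | only if NP = RP | $m-3$ to $m$ | $\Theta(m)$ | $\Theta(m/\log m)$ |

**Table 1.** The fourteen directions. The IRV column is Theorem 4.1. The last three columns give the worst case over all election systems, with each resource minimized separately (Theorems 4.7 and 4.8).

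## 5 Conclusion

The winner oracle in the general search-equivalence theorems of Carleton et al. is necessary for each of the seven pairs. Unless NP = RP, it is necessary for exactly four of them under instant-runoff voting with parallel-universe tie-breaking. For deterministic algorithms, we determined the worst-case number of winner queries up to an additive constant, and the numbers of solver calls and rounds up to constant factors.

The system of Theorem 4.8 is artificial and often elects nobody. It would be interesting to know which other established systems with hard winner problems need the oracle. We also leave open the cost of randomized solver reductions.
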